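# How weak can the global cue be? Critical cue strength for averaged pulse-coupled oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how strong a global cue must be, relative to the local coupling, to synchronize every network of identical pulse-coupled oscillators from almost all initial phases. We use the averaged model with symmetric coupling and the tanh phase response function of width $\varepsilon$ proposed by Wang, Núñez and Doyle. If both cues use this function and its peak is at $b_\varepsilon$, then any positive strengths suffice for $N$ oscillators with paths to the cue when $(N+1)b_\varepsilon<2\pi$, and not when $(N+1)b_\varepsilon>2\pi$. For networks of unrestricted size in which every node receives the cue, we fix a global response function $Q_g$, under mild regularity assumptions, and let $\varepsilon\to0$. If $(x-\pi/2)Q_g'(x)\ge Q_g(x)$ somewhere on $(\pi/2,\pi)$, the critical strength stays bounded away from zero. Otherwise it is asymptotic to an explicit constant times $\varepsilon\ln^2(1/\varepsilon)$. We then optimize this constant over $Q_g$, and give a local response function that removes the logarithms.

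## I. Introduction

Pulse-coupled oscillators (PCOs) model biological rhythms [2] and provide clock synchronization protocols for wireless networks [3]. A node in such a network may receive a global cue from a time reference as well as local cues from its neighbors. The two can compete, because neighbors can hold each other in a pattern that the reference is too weak to undo. Wang, Núñez and Doyle [1] studied this setting and proposed a tanh family of phase response functions to speed up synchronization.

It is not known how strong the global cue has to be. The sufficient strength in [1, Theorem 2] applies to a box of initial phases and diverges as the box fills the circle. Strong-cue conditions are also available for sinusoidal coupling [4] and for the unaveraged pulse model [5]. Sarlette [6] and Mallada and Tang [7] need no condition on strength, but they restrict the size: for $N$ oscillators and a cue, the response must peak at some $b\le\pi/N$. Other size-independent results restrict the graph, for example to complete graphs [8] or strong expanders [9], [10].

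This paper first finds the exact size limit for the tanh family, apart from the equality case. It is about twice the limit given by [7]. We then turn to arbitrary graphs of arbitrary size, with every node receiving the cue. Let $\kappa^*$ be the critical ratio of the cue strength at a node to its total local coupling. For a fixed global response $Q_g$ and a tanh local response of width $\varepsilon\to0$, we prove a dichotomy. Either two oscillators already keep $\kappa^*$ away from zero, or

$$\kappa^*\sim\frac{\mu\,\varepsilon\ln^2(1/\varepsilon)}{32\left(\int_b^\pi\sqrt{-Q_g'(x)}\,dx\right)^2},\qquad \mu=\max_{s>0}s^2\operatorname{sech}^2s\approx0.4392,$$

where $b$ is the last peak of $Q_g$. The second case includes every concave $Q_g$. In that case a steep enough local response lets an arbitrarily weak cue synchronize all networks of a given maximum degree, whatever their size.

As in the landscape analysis of Kuramoto networks [9], [11], the proofs test the first- and second-order conditions at an equilibrium. The sharp constant uses Agmon's method of exponential weights [12] and a discrete Hardy inequality.

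## II. Problem Formulation and Model Transformations

Let $\xi_i\in\mathbb R/2\pi\mathbb Z$ be the phase of oscillator $i$ relative to the global cue. We represent it in $(-\pi,\pi]$ unless stated otherwise. With time measured in periods, the averaged model of [1] is

$$\dot\xi_i=-g_iQ_g(\xi_i)+\sum_{j\ne i}w_{ij}Q_l(\xi_j-\xi_i),\qquad i=1,\dots,N,\tag{1}$$

where $g_i\ge0$ and $w_{ij}=w_{ji}\ge0$. In [1], $w_{ij}=la_{ij}$ with $a_{ij}\in\{0,1\}$. Put $d_i=\sum_jw_{ij}$.

**Assumption 1.** $Q_g$ and $Q_l$ are odd, $2\pi$-periodic, $C^1$ and positive on $(0,\pi)$. They are analytic on each of finitely many closed intervals covering $[0,\pi]$. Moreover $Q_g'(\pi)<0$.

This assumption is in force throughout. It holds for the tanh family of [1],

$$Q_\varepsilon(x)=\frac{\tanh(x/\varepsilon)}{\tanh(\pi/\varepsilon)}-\frac x\pi,\qquad |x|\le\pi.\tag{2}$$

On $[0,\pi]$ this function is strictly concave, is at most $1-x/\pi$, and peaks at

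$$b_\varepsilon=\varepsilon\operatorname{arccosh}\sqrt{(\pi/\varepsilon)\coth(\pi/\varepsilon)}.$$

**Definition 1.** A network *synchronizes* if $\xi(t)\to0$ for almost every $\xi(0)$. The *critical strength* $\kappa^*(Q_g,Q_l)$ is the infimum of those $\kappa>0$ for which every network with $g_i>0$ and $g_i\ge\kappa d_i$ for all $i$ synchronizes.

In particular, a uniform cue $g>\kappa^*l\Delta$ synchronizes every graph of maximum degree $\Delta$.

In proofs we write $F=Q_g$ and $Q=Q_l$. We also set

$$b=\sup\{x\in(0,\pi):F'(x)>0\},\qquad A=A(Q_g)=\int_b^\pi\sqrt{-F'(x)}\,dx.$$

Then $0<b<\pi$, $F'(b)=0$ and $A>0$. The *length* $h_e\in[0,\pi]$ of an edge $e=ij$ is the circular distance between $\xi_i$ and $\xi_j$.

System (1) is a gradient descent. The Hessian of its potential is

$$\mathcal H(v)=\sum_ig_iF'(\xi_i)v_i^2+\sum_{e=ij}w_eQ'(h_e)(v_i-v_j)^2.$$

Call an equilibrium *semistable* if $\mathcal H\ge0$. Call it a *trap* if it is nonzero and $\mathcal H$ is positive definite. At any equilibrium, every $u\in\mathbb R^N$ satisfies

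$$\sum_ig_iF(\xi_i)u_i+\sum_{e=ij}w_eQ(\xi_i-\xi_j)(u_i-u_j)=0.\tag{3}$$

At a semistable equilibrium it follows that, for all $u,v$,

$$\sum_ig_i\big[F(\xi_i)u_i-F'(\xi_i)v_i^2\big]\le\sum_ew_eT_e,\tag{4}$$

where $T_e=Q'(h_e)(v_i-v_j)^2-Q(\xi_i-\xi_j)(u_i-u_j)$.

**Lemma 1.** A network synchronizes if $0$ is its only semistable equilibrium. It does not synchronize if it has a trap.

*Proof.* This is standard (see [8], [15]). The potential is $C^2$ and subanalytic on a compact torus, so every trajectory converges to an equilibrium by the Kurdyka–Łojasiewicz inequality [13]. Consider an equilibrium that is not semistable. By the center-stable manifold theorem [14, Theorem III.7], the points whose forward orbits remain in a small neighborhood of it lie in a $C^1$ disc of positive codimension. Countably many such neighborhoods cover these equilibria, and the time-one map is a diffeomorphism. Hence only a null set converges to them. A trap, on the other hand, attracts an open set. ∎

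Our lower bounds come from weighted traps. The next lemma shows that they also hold in the unweighted model of [1] with a uniform cue. Replicating nodes is a familiar device; compare [15, Lemma 15].

**Lemma 2.** Suppose a network with $g_i>0$ and $g_i\ge\kappa d_i$ has a trap, and let $\kappa'<\kappa$. Then some simple graph, with uniform strengths $g,l$ and maximum degree $\Delta$ satisfying $g\ge\kappa'l\Delta$, has a trap.

*Proof.* Traps persist under small changes of the weights, by the implicit function theorem. After perturbing and rescaling, we may assume that $g_i\ge\kappa'd_i$, that each $g_i$ is an integer, and that each $p_{ij}=Kw_{ij}/(g_ig_j)$ is an integer for some $K>0$.

Let $q$ be a large prime. Replace node $i$ by the class $\{1,\dots,g_i\}\times\mathbb F_q^2$. Join $(\cdot,x,y)$ in class $i$ to $(\cdot,x',y')$ in class $j$ when $y+y'-xx'\in\{1,\dots,p_{ij}\}$. Each vertex of class $i$ then has $Kqw_{ij}/g_i$ neighbors in class $j$. Take $g=1$ and $l=1/(Kq)$, so that $g\ge\kappa'l\Delta$. Giving class $i$ the phase $\xi_i$ yields an equilibrium.

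Vectors constant on classes form an invariant subspace of the new Hessian, on which its quadratic form is $q^2\mathcal H$. The diagonal entries of the new Hessian are $\mathcal H_{ii}/g_i>0$, independent of $q$.

For fixed $s$, consider the relation $y+y'-xx'=s$. Each point has $q$ neighbors. Two distinct points have one common neighbor if their first coordinates differ, and none otherwise. So the matrix of the relation has norm $\sqrt q$ on vectors of sum zero. The off-diagonal part of the Hessian therefore has norm $O(q^{-1/2})$ on the orthogonal complement of the class-constant vectors. Thus the Hessian is positive definite for large $q$. ∎

We will build traps from one half. Call $w_eQ(h_e)$ the *force* of edge $e$.

**Lemma 3.** Place the nodes of a network at phases $0<x_0<\dots<x_n=\pi$. Suppose that $\mathcal H$ is positive definite and that, for $1\le j\le n$, the forces of the edges covering $(x_{j-1},x_j)$ add up to

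$$\tau_j=\sum_{i<j}g_iF(x_i).$$

Then some network with the same ratios $g_i/d_i$ has a trap.

*Proof.* Add a mirror copy at the phases $-x_j$ and identify the two nodes at $\pi$, adding their cue strengths. With $\tau_0=0$, the net local force on node $j<n$ is $\tau_{j+1}-\tau_j=g_jF(x_j)$, which balances the cue. The node at $\pi$ is balanced by symmetry. The Hessian is the sum of the forms of the two halves. ∎

## III. Synchronization to a Weak Global Cue

### A. When the number of oscillators is bounded

**Theorem 1.** Let $Q_g=Q_l=Q_\varepsilon$ with any $\varepsilon>0$. If $(N+1)b_\varepsilon<2\pi$, every network in which each oscillator has a path to the cue synchronizes, whatever the positive strengths on its links. If $(N+1)b_\varepsilon>2\pi$, some such network does not synchronize.

*Proof.* Regard the cue as one more node, so that there are $n=N+1$ nodes. Here $b=b_\varepsilon$. If $2\pi/n<b$, take a ring through all $n$ nodes with equal weights. Its twisted state [16], with equally spaced phases, is a trap.

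Now let $nb<2\pi$, and consider a semistable equilibrium. Counting cue links as edges, (4) reads $\sum_ew_eT_e\ge0$. Only differences enter, so this holds for arbitrary $u,v$ on the $n$ nodes.

The largest gap between consecutive phases has length $y\ge2\pi/n>b$. Cut the circle there and lift the phases to an interval of length $2\pi-y$. Let $x$ be the length of the largest remaining gap. We may assume $x>0$, since otherwise all phases agree. From $(n-1)x\ge2\pi-y$ we get

$$y-b>(n-1)(b-x).\tag{5}$$

Put $\rho=Q/Q'$. On $[0,b)$ we have $\rho(0)=0$ and $\rho'=1-QQ''/Q'^2\ge1$. Take $u_i=v_i=\xi_i$ below the gap $x$, and $u_i=v_i=\xi_i+Z$ above it. Here $Z=\rho(x)-x$ if $x<b$, and $Z$ is a sufficiently large number if $x\ge b$. For an edge of length $h$, write $D=\xi_i-\xi_j\ge0$ and $U=u_i-u_j$.

If $D\le\pi$, then $h=D$ and $T_e=U(Q'(h)U-Q(h))$. This is nonpositive for $h\ge b$. It is also nonpositive for $h<b$, because $\rho'\ge1$ gives $U\le\rho(h)$. It is negative when $D=\pi$.

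If $D>\pi$, then $h=2\pi-D\in[y,\pi)$ and $T_e=U(Q'(h)U+Q(h))$. We claim that $U>|\rho(h)|$, so that $T_e<0$. The function $p=1+\pi Q'$ is a multiple of $\operatorname{sech}^2(t/\varepsilon)$, so it is log-concave. Since $p(b)=1$, we have $p(t)\le e^{-\sigma(t-b)}$ on $[0,\pi]$, where $\sigma=-p'(b)>0$. Therefore

$$|\rho(h)|=\frac{\pi Q(h)}{1-p(h)}\le\pi-h+\frac{\pi Q(h)}{e^{\sigma(h-b)}-1}.\tag{6}$$

There are three cases.

- The ends lie on the same side of the gap $x$. Then $h\ge y+x\ge2b$, by (5) and $y>b$. The denominator in (6) is at least $p(0)-1=\pi Q'(0)$. Since $Q(h)\le hQ'(0)$, we get $|\rho(h)|\le\pi<U$.
- The ends lie on opposite sides and $x\ge b$. The claim holds by the choice of $Z$.
- The ends lie on opposite sides and $x<b$. By (5), the denominator is at least $(n-1)(e^{\sigma(b-x)}-1)\ge(n-1)\pi Q'(x)$. Also $x<h<\pi<(n-1)x$, so concavity gives $Q(h)\le(n-1)Q(x)$. Hence $|\rho(h)|\le\pi-h+\rho(x)<2\pi-h+\rho(x)-x=U$.

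Thus every $T_e\le0$, and $\sum_e w_eT_e\ge0$ forces $D<\pi$ on all edges. A node of maximal lifted phase can then be balanced only if all its neighbors share that phase. By connectivity all phases agree, and Lemma 1 applies. ∎

### B. When the number of oscillators is arbitrary

The critical strength is always finite. Let $\beta=\max(b,\pi/2)$, and define

$$\omega(Q_g)=\min_{\pi/2\le x\le\pi}\big[Q_g(x)\sin x-Q_g'(x)(x-\beta)_+^2\big]>0.$$

**Theorem 2.** For every pair of response functions,

$$\kappa^*(Q_g,Q_l)\le\frac{M}{\omega(Q_g)},\qquad M=\max_{0\le h\le\pi}\big[hQ_l(h)+h^2Q_l'(h)_+\big].$$

*Proof.* Let $g_i>0$ and $g_i\ge\kappa d_i$ with $\kappa>M/\omega$. At a semistable equilibrium, use (4) with $u_i=\sin\xi_i$ and $v_i=(|\xi_i|-\beta)_+$. Let $I=\{i:|\xi_i|\ge\pi/2\}$.

Every bracket on the left of (4) is nonnegative, and those with $i\in I$ are at least $\omega$. An edge with no end in $I$ has $T_e\le0$. Every other edge has $T_e\le M$, because both test functions are 1-Lipschitz. Hence $\omega\sum_Ig_i\le M\sum_Id_i$, which forces $I=\emptyset$. Now (4) gives $\sum_ig_iF(\xi_i)\sin\xi_i\le0$, so $\xi=0$. ∎

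**Remark 1.** Theorem 2 of [1] covers every initial state in a box, and [1] also bounds the rate there. The results here cover almost every state of the whole torus and give no bound on the transient.

## IV. Critical Strength of the Global Cue

For $Q_l=Q_\varepsilon$, the bound in Theorem 2 does not tend to zero with $\varepsilon$. Whether $\kappa^*$ does so is decided by the condition

$$\Big(x-\frac\pi2\Big)Q_g'(x)<Q_g(x)\qquad\text{for all }x\in\Big(\frac\pi2,\pi\Big).\tag{7}$$

If $Q_g$ is concave on $[0,\pi]$, then $xQ_g'(x)\le Q_g(x)$, so (7) holds.

### A. When condition (7) fails

**Theorem 3.** Suppose the inequality in (7) fails at $x$, and $Q_l$ is strictly concave on $[0,\pi]$. Then $\kappa^*(Q_g,Q_l)\ge Q_l(2\pi-2x)/Q_g(x)$. In particular,

$$\liminf_{\varepsilon\to0}\kappa^*(Q_g,Q_\varepsilon)\ge\frac{2x-\pi}{\pi Q_g(x)}>0.$$

*Proof.* Put two oscillators at $\pm x$, joined by an edge of weight 1 and length $h=2\pi-2x$. They are in equilibrium when both receive the cue with strength $g=Q(h)/F(x)$. The eigenvalues of the Hessian are $gF'(x)>0$ and

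$$gF'(x)+2Q'(h)\ge2\Big[\frac{Q(h)}{\pi-h}+Q'(h)\Big].$$

The last expression is positive by strict concavity and $Q(\pi)=0$. So the equilibrium is a trap. ∎

### B. When condition (7) holds

**Theorem 4.** Fix $Q_g$ satisfying (7). As $\varepsilon\to0$,

$$\kappa^*(Q_g,Q_\varepsilon)=(1+o(1))\,\frac{\mu}{32A(Q_g)^2}\,\varepsilon\ln^2\frac1\varepsilon.$$

Write $\Lambda=\ln(1/\varepsilon)$ and fix $\eta\in(0,1/2)$. In both halves of the proof, constants $C$ and error terms may depend on $F$ and $\eta$, but not on the network.

*Proof of the upper bound.* Suppose that $g_i>0$ and $g_i\ge\kappa d_i$, where

$$\kappa=(1+\eta)^4\frac{\mu\varepsilon\Lambda^2}{32A^2}.$$

Let $\xi$ be a semistable equilibrium. We show that $\xi=0$ when $\varepsilon$ is small. By (2),

$$Q'=P-\frac1\pi,\qquad 0\le h^2P(h)\le m:=\mu\varepsilon\coth(\pi/\varepsilon).\tag{8}$$

Define the continuous function $c$ by $c=0$ on $[0,b]$ and $c=-F'$ on $[b,\pi]$. Put $c_i=c(|\xi_i|)$ and $G=\sum_ig_ic_i$.

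*Step 1: little weight lies near $\pi$.* Let $\Phi(x)=\int_0^x(\sqrt c-\delta)_+$. Choose $\delta>0$ and $y_0\in(b,\pi)$ so that $(1+\eta)\Phi(y_0)\ge A$ and $c>0$ on $[y_0,\pi]$. Set

$$\lambda=\frac{(1+\eta)\Lambda}{4A},\qquad f_i=e^{\lambda\Phi(|\xi_i|)}.$$

Choose $h_0>0$ so that $\sqrt c$ varies by at most $\delta$ on intervals of length $h_0$. If $h_e\le h_0$, the values of $\Phi$ at the ends of $e$ differ by at most $h_e\min(\sqrt{c_i},\sqrt{c_j})$. Since $|e^s-e^t|\le|s-t|(e^s+e^t)/2$, we obtain

$$(f_i-f_j)^2\le\tfrac12\lambda^2h_e^2\,(c_if_i^2+c_jf_j^2).$$

Longer edges have $Q'(h_e)<0$ for small $\varepsilon$. Also $f_i=1$ when $|\xi_i|\le b$. So $\mathcal H(f-1)\ge0$ and (8) give

$$\sum_ig_ic_i(f_i-1)^2\le\frac{m\lambda^2}{2\kappa}\sum_ig_ic_if_i^2.$$

The factor $m\lambda^2/(2\kappa)$ tends to $(1+\eta)^{-2}<1$. The triangle inequality in the $\ell^2$ norm with weights $g_ic_i$ therefore yields $\sum_ig_ic_if_i^2\le CG$. When $|\xi_i|\ge y_0$ we have $f_i^2\ge\varepsilon^{-1/2}$. Hence

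$$G_0:=\sum_{|\xi_i|\ge y_0}g_i\le C\sqrt\varepsilon\,G.\tag{9}$$

*Step 2: edges ending near $\pi$ have small total weighted length.* Fix $y_1\in(y_0,\pi)$. Let $E_1$ be the set of edges with an end satisfying $|\xi_i|\ge y_1$. Let $\chi$ equal 0 on $[0,y_0]$, equal 1 on $[y_1,\pi]$, and be linear in between.

Apply $\mathcal H\ge0$ to the real and imaginary parts of $z_i=\chi(|\xi_i|)e^{\mathrm i\xi_i}$. The cue terms are nonpositive, so (8) gives

$$\frac1\pi\sum_ew_e|z_i-z_j|^2\le\sum_ew_eP(h_e)|z_i-z_j|^2\le C\varepsilon\sum_{|\xi_i|\ge y_0}d_i\le\frac{C\varepsilon G_0}\kappa.$$

On $E_1$ we have $|z_i-z_j|\ge h_e/\pi$, because a unit vector is at least this far from a ray at angle $h_e$ to it. Also $\sum_{E_1}w_e\le G_0/\kappa$. By the Cauchy–Schwarz inequality and (9),

$$\sum_{E_1}w_eh_e\le\frac{C\sqrt\varepsilon\,G_0}\kappa\le\frac{CG}{\Lambda^2}.\tag{10}$$

*Step 3: the other edges cannot balance the cue.* Let $x_*=\min(b,1)/2$ and

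$$r(x)=(x-\pi/2)_++\min\{\theta,(x-x_*)_+\},\qquad 0<\theta\le x_*.$$

This function is nondecreasing and 1-Lipschitz, and $r\ge\theta$ on $[b,\pi]$. By (7) and compactness of $[x_*,b]$, we can fix $\theta$ so that $rF'\le F$ on $[0,\pi]$.

Let $u$ be the odd periodic function that equals $r$ on $[0,y_1]$ and falls linearly to 0 on $[y_1,\pi]$. Use (4) with $u_i=v_i=u(\xi_i)$. Every bracket on the left is nonnegative, and those with $b\le|\xi_i|\le y_1$ are bounded below by a positive constant. By (9), the left side is at least $G/C$ for small $\varepsilon$.

On the right there are three kinds of edges. Order the ends so that $\xi_i\ge\xi_j$, and put $U=u_i-u_j$.

- If $e\in E_1$, then $T_e\le Ch_e$, since $|U|\le Ch_e$ and $hQ'(h)\le Q(h)\le1$.
- If $e\notin E_1$ and $\xi_i-\xi_j\le\pi$, then $0\le U\le h_e$, so $T_e\le0$ by concavity.
- The remaining edges form a set $E_2$. They have $\xi_i>0>\xi_j$ and $h_e=2\pi-\xi_i+\xi_j\ge2(\pi-y_1)$. One end has absolute phase above $\pi/2$, so $U\ge\pi-h_e+\theta$. On this range of lengths, $Q(h)\to1-h/\pi$ and $Q'(h)\to-1/\pi$ uniformly. Thus
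$$T_e=Q'(h_e)U^2+Q(h_e)U=\frac{U(\pi-h_e-U)}\pi+o(1)\le-\frac{\theta^2}{2\pi}.$$

Together with (10), these estimates give

$$G+\sum_{E_2}w_e\le CG/\Lambda^2.$$

For small $\varepsilon$ this forces $G=0$ and $E_2=\emptyset$. By (9), no node has $|\xi_i|\ge y_0$. Every edge therefore has $|\xi_i-\xi_j|\le\pi$. With $u_i=\xi_i$, all terms of (3) are nonnegative, so $\xi=0$. Apply Lemma 1 and let $\eta\to0$. ∎

*Proof of the lower bound.* We use a chain of short edges to make the Hessian positive, and a chain of longer edges to carry most of the force.

*Step 1: the network.* Choose $x_0<b$ with $F'(x_0)>0$, and a smooth $\psi>0$ on $[x_0,\pi]$, such that

$$\psi^2\ge-F',\qquad\Psi:=\int_{x_0}^\pi\psi\le A+\eta.$$

This is possible because $x_0$ can be taken arbitrarily close to $b$. Put

$$k=\frac{(\frac12-\eta)\Lambda}\Psi,\qquad\kappa=(1-\eta)\frac{\mu\varepsilon k^2}8,\qquad R=\lceil\varepsilon^{-1/2}\rceil.$$

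Let $s_*$ be the maximizer in the definition of $\mu$. Let $n$ be the multiple of $R$ nearest to $(\pi-x_0)/(s_*\varepsilon)$, and set $h=(\pi-x_0)/n$. Then

$$h\sim s_*\varepsilon,\qquad h^2Q'(h)\sim\mu\varepsilon,\qquad Q(h)\to\tanh s_*,\qquad Q(Rh)\to1.$$

Place node $j$ at $x_j=x_0+jh$ for $0\le j\le n$, and define

$$\alpha_j=\exp\Big(-k\int_{x_0}^{x_j}\psi\Big)\in[\varepsilon^{1/2-\eta},1].$$

Call $R,2R,\dots,n$ the hubs. Take $g_0=k^3/F(x_0)$, take $g_j=3\kappa k^3$ at hubs, and take $g_j=2\kappa\alpha_j$ at all other nodes. The sums in Lemma 3 satisfy

$$\tau_j=k^3+O(\kappa n)+O(\kappa k^3n/R)=(1+o(1))k^3.$$

For each $i=0,R,\dots,n-R$, add the following edges:

- a long edge from $i$ to $i+R$, with force $\tau_{i+1}-\alpha_iQ(h)$;
- for $i<j\le i+R$, a short edge from $j-1$ to $j$, with force $\alpha_iQ(h)+\tau_j-\tau_{i+1}$.

The forces covering $(x_{j-1},x_j)$ add up to $\tau_j$. Within a block, $\alpha_j=(1+o(1))\alpha_i$ and $\tau_j-\tau_{i+1}=O(\kappa R\alpha_i)=o(\alpha_i)$. So the short edges have weights $(1+o(1))\alpha_j$, and the long edges have weights $(1+o(1))k^3$. It follows that $g_j\ge(1-o(1))\kappa d_j$ at every node.

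*Step 2: a Hardy inequality.* For a real vector $v$, put

$$S=Q'(h)\sum_{j=1}^n\alpha_j(v_j-v_{j-1})^2,\qquad V=\sum_{j=1}^n\alpha_j\psi(x_j)^2v_j^2.$$

Let $t_j=kh\psi(x_j)/2$. Completing the square gives

$$(v_j-v_{j-1})^2\ge\frac{t_j}{1+t_j}v_j^2-t_jv_{j-1}^2.$$

Multiply by $\alpha_j$ and sum. Since $\alpha_{j+1}t_{j+1}=\alpha_jt_j(1-2t_j+O(h))$, the coefficient of $v_j^2$ for $0<j<n$ is $\alpha_jt_j^2(1+O(1/k))$. For $j=n$ it is at least $\alpha_nt_n^2$. Also $Q'(h)t_1=O(k)$. Therefore

$$S+Ckv_0^2\ge(1-o(1))\frac{\mu\varepsilon k^2}4V=(1-o(1))\frac{2\kappa}{1-\eta}V.\tag{11}$$

*Step 3: positivity of the Hessian.* The short edges contribute $(1+o(1))S$ to $\mathcal H(v)$. Node 0 contributes at least $k^3v_0^2/C$. The other non-hub nodes contribute at least $-2\kappa V$.

Since $Q'\ge-1/\pi$, the Cauchy–Schwarz inequality shows that the long edges contribute at least $-Ck^3R\sum_j(v_j-v_{j-1})^2$. This is $-o(S)$, because $Q'(h)\alpha_j\ge\varepsilon^{-1/2-\eta}/C$.

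At a hub $i$, summing over $i-R<j\le i$, we have

$$v_i^2\le\frac2R\sum_jv_j^2+2R\sum_j(v_j-v_{j-1})^2.$$

As $k^3/R=o(\min_j\alpha_j)$, the hubs together contribute at least $-o(\kappa V+S)$. Adding all contributions and using (11),

$$\mathcal H(v)\ge(\eta-o(1))S+(k^3/C-Ck)v_0^2.$$

This is positive definite for small $\varepsilon$. Lemmas 1 and 3 give

$$\kappa^*\ge(1-o(1))\,\frac{(1-\eta)(1-2\eta)^2\mu}{32(A+\eta)^2}\,\varepsilon\Lambda^2.$$

Letting $\eta\to0$ completes the proof. ∎

**Remark 2.** The unweighted graphs produced by Lemma 2 have large degree. Theorem 4 is sharp for the ratio $g/(l\Delta)$ over all graphs. For one fixed $\Delta$, only its upper bound is claimed.

## V. Design of Phase Response Functions

Among global response functions satisfying (7), Theorem 4 reduces the leading-order design problem to maximizing $A$.

**Theorem 5.** Suppose $Q_g\le1$. Then $A(Q_g)^2<\pi$, and the tanh family approaches this bound: $A(Q_{\varepsilon_g})^2\to\pi$ as $\varepsilon_g\to0$. If in addition $Q_g(\pi-\delta)\ge1-\delta$ for some $\delta\in(0,1)$, then $A(Q_g)^2\le(1+\sqrt\pi)^2\delta$.

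*Proof.* The Cauchy–Schwarz inequality gives $A^2\le(\pi-b)F(b)<\pi$. For the tanh family, $b_{\varepsilon_g}\to0$. Beyond the peak, $-Q_{\varepsilon_g}'$ lies in $[0,1/\pi]$ and tends pointwise to $1/\pi$. Dominated convergence gives the limit.

For the last claim, apply Cauchy–Schwarz separately on each side of $\pi-\delta$. The part of the integral to the left, if there is one, is at most $\sqrt{\pi\delta}$. The part to the right is at most $\sqrt\delta$. ∎

**Remark 3.** The tanh family was introduced in [1] to improve the rate. Theorem 5 shows that it also approaches the best constant in Theorem 4. The two goals do not always agree. Raising $Q_g$ toward a square wave improves the rate bound of [1], but it makes that constant diverge.

The logarithms in Theorem 4, and the obstruction in Theorem 3, can both be removed by changing the local response. For $0<\varepsilon\le1$, let

$$\widetilde Q_\varepsilon(x)=\frac{2\varepsilon\sin x}{1+\varepsilon^2-(1-\varepsilon^2)\cos x}.$$

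**Theorem 6.** Fix any $Q_g$. Let $\mathcal C_\varepsilon$ be the class of local response functions that have maximum 1, have slope at most $1/\varepsilon$, and are concave from 0 up to a point where the maximum is attained. Then $\widetilde Q_\varepsilon\in\mathcal C_\varepsilon$, and there is $c_0>0$, depending only on $Q_g$, such that

$$c_0\,\varepsilon\le\inf_{Q_l\in\mathcal C_\varepsilon}\kappa^*(Q_g,Q_l)\le\kappa^*(Q_g,\widetilde Q_\varepsilon)\le\frac{8\varepsilon}{\omega(Q_g)}.$$

*Proof.* With $t=\tan(x/2)$ and $\phi=2\arctan(t/\varepsilon)$, we have $\widetilde Q_\varepsilon=\sin\phi=2\varepsilon t/(\varepsilon^2+t^2)$. The derivative $\phi'=\varepsilon(1+t^2)/(\varepsilon^2+t^2)$ is positive and nonincreasing on $[0,\pi)$, and starts at $1/\varepsilon$. So $\widetilde Q_\varepsilon$ belongs to $\mathcal C_\varepsilon$ and decreases after its peak. Since $x\le2t$,

$$x^2\widetilde Q_\varepsilon'(x)_+\le x\widetilde Q_\varepsilon(x)\le4\varepsilon.$$

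Theorem 2 now gives the upper bound.

For the lower bound, take $Q\in\mathcal C_\varepsilon$. Let $h_0$ maximize $h^2Q'(h)$ on the concave rising part, with maximum $m$. Then

$$1\le\int_0^\infty\min(1/\varepsilon,m/x^2)\,dx=2\sqrt{m/\varepsilon},$$

so $m\ge\varepsilon/4$. Fix $x_0\in(0,\pi)$ with $F'(x_0)>0$. Put $n=\lceil(\pi-x_0)/h_0\rceil\le2\pi/h_0$ and $h=(\pi-x_0)/n\le h_0$. Concavity gives

$$Q(h)\ge(\pi-x_0)Q'(h)/n.\tag{12}$$

Take a path with phases $x_j=x_0+jh$. Set $g_0=Q(h)/F(x_0)$, and set $g_j=\gamma:=\delta Q'(h)/n^2$ for $j\ge1$. Give edge $(j-1,j)$ the force $\tau_j$. If $\delta>0$ is small in terms of $F$, then (12) shows that all weights lie in $[1,2]$ and that $g_j\ge\gamma d_j/4$ for all $j$.

Let $B$ be the part of $\mathcal H(v)$ coming from node 0 and the edges. By (12),

$$v_j^2\le2v_0^2+2n\sum_i(v_i-v_{i-1})^2\le\frac{Cn}{Q'(h)}B,$$

where $C$ depends only on $F$. The remaining terms of $\mathcal H(v)$ therefore total at least $-C\delta B$. For small $\delta$, Lemma 3 gives a trap. Hence

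$$\kappa^*\ge\frac\gamma4\ge\frac{\delta m}{16\pi^2}\ge\frac{\delta\varepsilon}{64\pi^2}.\qquad∎$$

## VI. Numerical Examples

The following values are evaluations of the formulas above, not simulations. The table gives the largest $N$ for which synchronization is guaranteed at all positive strengths, for four of the widths used in [1]. Both cues use the same width.

| $\varepsilon$ | 0.05 | 0.1 | 0.2 | 0.4 |
|---|---|---|---|---|
| Peak $b_\varepsilon$ | 0.138 | 0.241 | 0.411 | 0.676 |
| Largest $N$ from [7] | 22 | 13 | 7 | 4 |
| Largest $N$ from Theorem 1 (exact) | 44 | 25 | 14 | 8 |

The test network of [1] has 18 oscillators. With both widths equal to 0.1, its averaged model synchronizes even if only one node receives the cue, however weakly.

For $Q_g=\sin$ we have $A\approx1.198$, and the constant in Theorem 4 is about $0.00956$. Its infimum over $Q_g\le1$ is $\mu/(32\pi)\approx0.00437$. These are limiting constants and should not be used as guarantees at moderate $\varepsilon$.

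Theorem 6 does give such a guarantee. Since $\omega(\sin)\ge\min_{0\le s\le1}(1-s^2+s^3)=23/27$, a sinusoidal cue with $g\ge9.4\,\varepsilon l\Delta$ synchronizes every graph of maximum degree $\Delta\ge1$ that uses $\widetilde Q_\varepsilon$.

Finally, $Q_g(x)=e^{-4\cos x}\sin x$ violates (7) at $x=3\pi/4$, so it falls under Theorem 3.

## VII. Conclusions

We studied how strong a global cue must be to synchronize the averaged PCO model from almost all initial phases. When both cues use the same tanh response, no minimum strength is needed below a sharp limit on the network size. For networks of unrestricted size, one inequality on the global response decides whether a steep tanh local response makes an arbitrarily weak cue sufficient. When it does, the critical strength has order $\varepsilon\ln^2(1/\varepsilon)$, with a constant determined by the final descent of the global response. A local response with a small tail reduces the order to $\varepsilon$, which is optimal among concavely rising responses of the same amplitude and slope. The threshold at a fixed maximum degree, and its counterpart for the unaveraged pulse dynamics, remain open.

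## References

[1] Y. Wang, F. Núñez and F. J. Doyle III, "Increasing sync rate of pulse-coupled oscillators via phase response function design: theory and application to wireless networks," arXiv:1209.0814, 2012.

[2] R. E. Mirollo and S. H. Strogatz, "Synchronization of pulse-coupled biological oscillators," *SIAM J. Appl. Math.*, vol. 50, 1990.

[3] Y.-W. Hong and A. Scaglione, "A scalable synchronization protocol for large scale sensor networks and its applications," *IEEE J. Sel. Areas Commun.*, vol. 23, 2005.

[4] Y. Wang and F. J. Doyle III, "Exponential synchronization rate of Kuramoto oscillators in the presence of a pacemaker," arXiv:1209.0811, 2012.

[5] F. Núñez, Y. Wang, A. R. Teel and F. J. Doyle III, "Synchronization of pulse-coupled oscillators to a global pacemaker," *Systems Control Lett.*, vol. 88, pp. 75–80, 2016.

[6] A. Sarlette, *Geometry and Symmetries in Coordination Control*, Ph.D. thesis, University of Liège, 2009.

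[7] E. Mallada and A. Tang, "Synchronization of weakly coupled oscillators: coupling, delay and topology," arXiv:1303.7248, 2013.

[8] Y. Polyanskiy, P. Rigollet and A. Yao, "Synchronization of mean-field models on the circle," arXiv:2507.22857, 2025.

[9] P. Abdalla, A. S. Bandeira, M. Kassabov, V. Souza, S. H. Strogatz and A. Townsend, "Expander graphs are globally synchronizing," *Adv. Math.*, vol. 488, 110773, 2026.

[10] A. D. McRae, "Benign landscapes for synchronization on spheres via normalized Laplacian matrices," arXiv:2503.18801, 2025.

[11] S. Ling, R. Xu and A. S. Bandeira, "On the landscape of synchronization networks: a perspective from nonconvex optimization," *SIAM J. Optim.*, vol. 29, pp. 1879–1907, 2019.

[12] S. Agmon, *Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations*, Princeton University Press, 1982.

[13] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, pp. 769–783, 1998.

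[14] M. Shub, *Global Stability of Dynamical Systems*, Springer, 1987.

[15] C. Criscitiello, Q. Rebjock, A. D. McRae and N. Boumal, "Synchronization on circles and spheres with nonlinear interactions," arXiv:2405.18273, 2024.

[16] D. A. Wiley, S. H. Strogatz and M. Girvan, "The size of the sync basin," *Chaos*, vol. 16, 015103, 2006.
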